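\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Sw}{\operatorname{Sw}}
\newcommand{\cst}[1]{\langle #1\rangle}

\begin{document}

\title{When Are Selfish Cops as Fast as Cooperating Ones?\\
Time-Optimal Perfect Equilibria of Pursuit on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In ``Selfish Cops and Active Robber'' (SCAR), $N-1\geq2$ cops compete for the
largest share of a discounted reward. When strategies are deterministic and the
non-capturing cops get a positive share, the parameters matter only through one
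number $D$, the delay a cop will accept in order to make the capture himself.
Konstantinidis and Kehagias showed that time-optimal cooperative play is an
equilibrium when $D$ is small. We determine how far this extends. Given a graph
and an initial state from which cooperating cops can force capture, let $X$ be
the set of those $D$ for which some deterministic subgame perfect equilibrium
achieves the cooperative capture time. We prove that the possible sets $X$ are
\emph{exactly} the closed, ultimately periodic subsets of $[0,\infty)$ which
contain $[0,1]$ and whose positive boundary points are integers not divisible by
$N$. The general construction has cop number at least $N$, but cop-win graphs
realize every such set on any bounded range. With two cops on one fixed graph of
cop number two, the fastest such equilibrium can switch infinitely often, as the
discount factor tends to one, between five turns and more than any number of
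turns prescribed in advance. Finally, for each $N\geq3$ it is NP-hard to decide
whether $X$ is larger than $[0,1]$.
\end{abstract}

\section{Introduction}

In this paper we ask when selfish pursuers can be as fast as a team. The setting
is the game of \emph{Selfish Cops and Active Robber} (SCAR), introduced by
Konstantinidis and Kehagias \cite{scar} as an $N$-player version of \emph{Cops
and Robbers} (CR) \cite{nw,quilliot}. Each of the $N-1$ cops plays for himself.
A capture at turn $T$ is worth $\gamma^{T}$. The cop who makes it keeps the
fraction $1-\varepsilon$, and the others divide the rest.

By \cite[Theorem 4.8]{scar}, if two cops play on a graph of cop number two and
$\gamma<\varepsilon/(1-\varepsilon)$, then optimal CR strategies form a Nash
equilibrium from every initial state. Being positional, they form a
\emph{subgame perfect equilibrium} (SPE), so selfishness costs no time at all.
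Theorem 5.5 of \cite{scar} is the $N$-player counterpart, and the concluding
section of that paper proposes the study of SPE in general.

One may hope to improve these theorems by allowing strategies with memory and a
threshold which depends on the graph. One may at least expect the answer, for a
fixed graph, to settle down as $\gamma\rightarrow1$. We show that \emph{in
general there is no threshold, and the answer need not settle down}.

Throughout, strategies are deterministic, as in \cite{scar}, and
$\varepsilon>0$. Preferences then depend on $(\gamma,\varepsilon)$ through a
single number $D$; for two cops, the range of \cite[Theorem 4.8]{scar} is $D<1$.
Fix an initial state from which cooperating cops can force capture, and let $X$
be the set of $D$ for which some SPE achieves the cooperative capture time. Our
results are the following.

\begin{enumerate}
\item The set $X$ contains $[0,1]$, is closed and ultimately periodic, and its
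positive boundary points are integers not divisible by $N$. For each $N\geq3$,
\emph{every set with these properties occurs} on some graph (Theorem
\ref{main}). The graphs we use for this have cop number at least $N$.

\item On cop-win graphs every such set can be matched on any bounded range of
$D$, but membership in $X$ is eventually constant (Theorem \ref{copwin}).

\item Under the hypotheses of \cite[Theorem 4.8]{scar}, two cops and cop number
two, membership can change forever. In our example, for large $D$, there is an
SPE with capture in five turns if $D\bmod6\in[2,5]$, and otherwise every SPE is
slow (Theorem \ref{osc}).

\item For each $N\geq3$, deciding whether $X\neq[0,1]$ is NP-hard (Corollary
\ref{hard}).
\end{enumerate}

We know of no published description of $X$ beyond the range treated in
\cite{scar}. Example 4.5 there shows that one particular profile can fail to be
an equilibrium, without excluding others. The sequel \cite{trigger} determines
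when trigger strategies are positional. Related multi-player pursuit games are
studied in \cite{gcr,passive}.

For general stochastic games, Renault and Ziliotto \cite{rz} showed that
equilibrium payoff sets need not converge as the discount factor tends to one,
even when randomization is allowed. Their examples use simultaneous moves and
freely chosen payoffs. Like ours, they exploit the fact that a loop is traversed
a whole number of times. In SCAR the moves are sequential, the payoffs are
prescribed, and only an undirected graph and an initial state can be chosen. We
handle SPE by the methods of \cite{abreu,aps}; see \cite{brihaye} for similar
methods in graph games. Confining the cops by offering the robber escape routes
is a technique from hardness proofs for CR \cite{gr,kinnersley}.

Section \ref{prelim} fixes the rules and notation, and Section \ref{outcomes}
collects the facts about SPE that we need. Section \ref{three} contains the
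example with cop number two. Section \ref{many} proves the characterization and
its consequences for all $N\geq3$. Section \ref{concl} lists open questions.

\section{Preliminaries\label{prelim}}

\subsection{States and Rules}

SCAR is played on a finite, simple, connected, undirected graph $G$ by the cops
$C_{1},\dots,C_{N-1}$ and the robber $R$, where $N\geq3$. A \emph{state} lists
the vertices of the players and says whose turn it is. The players move in the
cyclic order $C_{1},\dots,C_{N-1},R$; one pass through this list is a
\emph{round}. A player at $x$ may move to any vertex of the closed neighborhood
$N[x]$. A cop at $x$ \emph{dominates} the vertices of $N[x]$. The game ends when
a cop and the robber share a vertex. The number $T$ of turns played until then is
the \emph{capture time}, and $T=\infty$ if this never happens.

A \emph{strategy} assigns a move to every finite history at which its player has
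the turn. It is deterministic and may use unlimited memory.

The \emph{value} $\val(s)$ of a state is the capture time when one player
controls all the cops and minimizes $T$, while the robber maximizes it. This is
the optimal capture time in the modified CR game of \cite{scar}. It is finite at
all states if the cop number $c(G)$ is at most $N-1$. The graph is
\emph{cop-win} if $c(G)=1$.

\subsection{Payoffs}

Let $0<\gamma<1$ and $0<\varepsilon\leq\frac{1}{N-1}$. Without capture all
payoffs are zero. A capture at turn $T$ gives the robber $-\gamma^{T}$. He
therefore always does strictly better by staying in place than by stepping onto
a cop. Such a step occurs in no SPE and is never a profitable deviation, so we
disallow it. Every capture is then made by the cop whose turn it is. That cop
receives $(1-\varepsilon)\gamma^{T}$, and each other cop receives
$\frac{\varepsilon}{N-2}\gamma^{T}=(1-\varepsilon)\gamma^{T+D}$, where
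\begin{equation}
D=\frac{\ln\bigl((N-2)(1-\varepsilon)/\varepsilon\bigr)}{\ln(1/\gamma)}\geq0.
\label{D}
\end{equation}
Thus the robber maximizes $T$, and each cop minimizes his \emph{cost}: $T$ if he
captures, and $T+D$ otherwise. Every $D>0$ arises from some
$(\gamma,\varepsilon)$. We also allow $D=0$, which for $N\geq4$ is only a limit
case.

An \emph{outcome} is either $\infty$ or a pair consisting of a capture time and
a capturing cop. From a given state, the time determines the cop. If $C_{1}$
moves first, then $C_{j}$ captures at time $t$ only if $t\equiv j\pmod N$. In
that case we identify the outcome with $t$, and its cost to $C_{j}$ is
\begin{equation}
\kappa_{j}(t)=\begin{cases}t&\text{if }t\equiv j\pmod N,\\
t+D&\text{otherwise.}\end{cases}\label{cost}
\end{equation}

\subsection{Equilibria}

A strategy profile is an SPE if after no history can a player gain by changing
his own strategy.

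\begin{definition}
Let $s_{0}$ be a non-capture state with $\val(s_{0})<\infty$. An SPE of the game
started at $s_{0}$ is \emph{time-optimal} if its capture time is $\val(s_{0})$.
We denote by $X_{N}(G|s_{0})$ the set of all $D\geq0$ for which a time-optimal
SPE exists.
\end{definition}

\section{Perfect Equilibria and Their Outcomes\label{outcomes}}

It is convenient to work in a slightly larger class of games. A \emph{capture
game} is a finite digraph of states. Every arc, or move, has a positive integer
duration, every sink carries a finite outcome, and every other state belongs to
one player. The outcome of a finite play is that of its sink, delayed by the
total duration. Preferences and values are as above. SCAR is a capture game with
all durations equal to one.

Let $O(s)$ be the set of SPE outcomes from $s$; it depends on $D$. Suppose that
$W$ assigns a set of outcomes to every state. We say that $W$ \emph{supports} an
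outcome $o$ at a non-sink $s$ if the following holds. For each move
$s\rightarrow s'$ we can select an outcome in $W(s')$, delayed by the duration
of the move, so that $o$ is one of the selected outcomes and the owner of $s$
strictly prefers none of them to $o$. At a sink, only its own outcome is
supported. We call $W$ \emph{self-supporting} if it supports every $o\in W(s)$
at $s$, for every $s$. This is the self-generation of \cite{aps}.

\begin{lemma}\label{basic}
In every capture game the following hold.
\begin{enumerate}
\item If $W$ is self-supporting, then $W(s)\subseteq O(s)$ for all $s$.
\item $O(s)$ is nonempty and consists of the outcomes that $O$ supports at $s$.
\item Every outcome in $O(s)$ has time $T$ with
$\val(s)\leq T\leq(D+1)\val(s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A discounted game with perfect information and finite action sets has a
deterministic SPE \cite{fl}. In such a game a profile is an SPE iff no deviation
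at a single history is profitable.

Given a self-supporting $W$ and $o\in W(s)$, promise $o$ at the initial history.
At each history, prescribe the move which yields the current promise, and use the
selected outcomes as the promises after the respective moves. A finite promise is
kept, because the promised time decreases at each step. A promise of $\infty$
never reaches a sink. No single deviation is profitable, and part 1 follows.

The continuations of an SPE are SPE, so $O$ is self-supporting. It remains so if
we add any outcome that it supports. This gives part 2.

The lower bound in part 3 holds because the robber may play optimally for CR. For
the upper bound we use induction on $\val(s)<\infty$; sinks are trivial. If the
robber owns $s$, each move $s\rightarrow s'$ of duration $\lambda$ has
$\lambda+\val(s')\leq\val(s)$, and the bound follows. If a cop owns $s$, some
move has $\lambda+\val(s')=\val(s)$. His equilibrium cost, which is at least $T$,
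is then at most $\lambda+(D+1)\val(s')+D\leq(D+1)\val(s)$.
\end{proof}

\begin{remark}\label{prune}\normalfont
Two simplifications leave the sets $O(s)$ unchanged. First, a state with a unique
SPE outcome, if finite, may be made a sink. Second, we may delete moves, keeping
at least one at every non-sink, provided that every SPE outcome of a deleted move
is strictly worse for the mover than every SPE outcome (in the old or the new
game) of a retained move at that state. In both cases the old family $O$ is
self-supporting in the new game, and the union of the two families is
self-supporting in the old game.
\end{remark}

We will also use the fact that, in an SPE of SCAR, a cop who is adjacent to the
robber on his own turn captures at once.

\section{Three-Player SCAR\label{three}}

In this section $N=3$. We build a graph on which $C_{1}$ has essentially two
choices in each round: he can drive the robber onward, or he can let $C_{2}$
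capture.

\subsection{A Graph of Cop Number Two}

Fix an even $\ell\geq2$. Consider the digraph formed by the path
$0\rightarrow1\rightarrow\dots\rightarrow\ell$ and the cycle
$0\rightarrow\ast\rightarrow0$. For its nodes $u$ take disjoint sets $F_{u}$ of
$k$ vertices each. Let $H$ be a graph on their union, with edges colored red or
blue. For an arc $u\rightarrow v$ and $r\in F_{u}$, let $E(r,v)$ be the set of
vertices of $F_{v}$ joined to $r$ by a red edge. We require, for each of these
sets and each vertex $r'\neq r$ of $H$:

\begin{enumerate}
\item[(a)] at least two vertices of $E(r,v)$ lie outside $N_{H}[r']$;
\item[(b)] some vertex of $E(r,v)$ is joined to $r'$ by a blue edge.
\end{enumerate}

Such an $H$ exists for large $k$. Make each pair of vertices a red edge, a blue
edge or a non-edge, independently and with probability $1/3$ each. For either
condition, the vertices of $F_{v}\setminus\{r'\}$ are witnesses independently,
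each with probability $1/9$. So each of the $O(k^{2})$ conditions fails with
probability exponentially small in $k$.

The graph $G_{\ell}$ consists of $H$ and a clique $K$. For each vertex $r$ of
$H$, the clique contains the following vertices.

\begin{enumerate}
\item A vertex $P_{r}$. Its neighbors in $H$ are the vertices of $N_{H}[r]$ which
lie in none of the sets $E(r,v)$. If $r\in F_{\ell}$, this is all of $N_{H}[r]$.

\item If $r\notin F_{\ell}$, a vertex $f(r,Z,x)$ for every set $Z$ made of one
vertex from each $E(r,v)$, and every $x\in V(H)\setminus Z$. Its neighbors in $H$
are $(N_{H}[r]\setminus Z)\cup\{x\}$.
\end{enumerate}

\noindent We call $r$ the \emph{base} of the vertices $r$, $P_{r}$ and
$f(r,Z,x)$.

\begin{lemma}\label{graph}
Let $u\rightarrow v$ be an arc, $r\in F_{u}$, and $w\neq r$ a vertex of
$G_{\ell}$. Then:
\begin{enumerate}
\item[(P1)] $N[w]$ does not contain $E(r,v)$;
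\item[(P2)] if $w\neq P_{r}$, then $N[w]$ meets $E(r,v)$.
\end{enumerate}
Moreover, $c(G_{\ell})=2$.
\end{lemma}

\begin{proof}
If $w$ has base $r$, both properties follow from the construction and from
$|E(r,v)|\geq2$. Suppose that $w$ has base $r'\neq r$. Then $N[w]$ contains at
most one vertex of $H$ outside $N_{H}[r']$, and it contains all blue neighbors of
$r'$. Now apply (a) and (b).

By (P1), the robber evades one cop forever by alternating between $F_{0}$ and
$F_{\ast}$. Two cops first walk into $K$, after which the robber must be at some
$r\in V(H)$. If $r\in F_{\ell}$, one of them moves to $P_{r}$. Otherwise they
move to $f(r,Z,r)$ and $f(r,Z',r)$ with $Z\cap Z'=\emptyset$. In both cases they
dominate $N[r]$ and win.
\end{proof}

\subsection{Oscillation of the Capture Time}

A state is \emph{regular at $u$} if $C_{1}$ is in $K$ and has the turn, and the
robber is at a vertex $r\in F_{u}$ which no cop dominates. From such a state no
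capture is possible before turn 4. For $u\neq\ell$, we say that $C_{1}$
\emph{pushes} if he moves to $P_{r}$, and that he \emph{concedes} if he does
anything else.

\begin{lemma}\label{round}
Let $D>1$, let $s$ be regular at $u$, and count time from $s$.
\begin{enumerate}
\item If $u=\ell$, then $O(s)=\{4\}$.
\item If $u\neq\ell$, then $\val(s)=5$, and after a concession the only SPE
outcome is $5$.
\item After a push and any move of $C_{2}$, the robber can reach, for each arc
$u\rightarrow v$, a state regular at $v$. In equilibrium, every move which does
not reach a regular state is strictly worse for him.
\end{enumerate}
\end{lemma}

\begin{proof}
If $u=\ell$, then $P_{r}$ dominates $N[r]$. So $C_{1}$ can secure the cost 4,
which is the least possible.

Let $u\neq\ell$, and suppose that $C_{1}$ concedes and is now at $w$. By (P2) we
can choose $Z\subseteq N[w]$. Then $C_{2}$ can move to some $f(r,Z,x)$. This is
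clear if he is in $K$. Otherwise let $x$ be his own vertex, which is not in $Z$
because it is not adjacent to $r$. The cops now dominate $N[r]$. By (P1), the
robber can move to a vertex of $H$ outside $N[w]$, so he is captured at turn 5,
by $C_{2}$. Since $5<4+D$, no other outcome is as good for $C_{2}$. This argument
also gives $\val(s)\leq5$. For the reverse inequality, note that if $C_{2}$ ends
his move outside $H$, then (P1) gives the robber a free vertex outside $N[w]$,
whatever $w$ is. If $C_{2}$ ends his move in $H$, the same holds provided that
$N[r]\setminus N[w]$ has at least two vertices. When it has only one, and $C_{2}$
can occupy it, the cops could capture at turn 4. We exclude this by the choice of
$G_{\ell}$ described right after this proof.

After a push, (P1) applied to $C_{2}$ gives an undominated vertex in each
$E(r,v)$. Moving there produces a regular state, and the robber survives at least
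until turn 7. All undominated vertices of $N[r]$ are of this kind. On a dominated
vertex he is captured by turn 5.
\end{proof}

\noindent\textbf{The choice of $G_{\ell}$.} To keep $C_{2}$ from blocking the
robber's last free vertex by standing on it, we use the construction with doubled
margins. In (a) we require \emph{four} vertices instead of two, and each set $Z$
contains \emph{two} vertices of each $E(r,v)$ instead of one. In (b) we require
\emph{two} vertices instead of one. The same random graph satisfies these
conditions. The proof of Lemma \ref{graph} then shows that $N[w]$ misses at least
two vertices of $E(r,v)$ for $w\neq r$, that it contains at least two if also
$w\neq P_{r}$, and that $c(G_{\ell})=2$. Hence $Z\subseteq N[w]$ can still be
chosen in the proof of Lemma \ref{round}, and the exceptional case there cannot
occur. From now on, and in Lemma \ref{round}, $G_{\ell}$ denotes this graph.

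\medskip
A state $s_{0}$ regular at $0$ exists: take $r'\in F_{\ast}$, put both cops on
$P_{r'}$ and put the robber in $E(r',0)$.

\begin{theorem}\label{osc}
For every even $\ell\geq2$ we have $c(G_{\ell})=2$ and $\val(s_{0})=5$, and for
every $D>3\ell$ the following hold in the game started at $s_{0}$.
\begin{enumerate}
\item If $D\bmod6\in[2,5]$, then in some SPE the robber is captured by $C_{2}$ at
turn $5$.
\item Otherwise, in every SPE he is captured by $C_{1}$, at turn $3\ell+4$ or
later.
\end{enumerate}
\end{theorem}

\begin{proof}
A concession costs $C_{1}$ exactly $D+5$. At a state regular at $i$, where
$1\leq i\leq\ell$, backward induction gives the unique SPE outcome
$3(\ell-i)+4$, because this number is less than $D+5$. So a push at $0$, followed
by the robber's move to $1$, has the outcome $b=3\ell+4$. We have
$10\leq b<D+5$ and $b\equiv4\pmod6$. Note that
\begin{equation}
D\bmod6\in[2,5]\iff D+5\leq b+6M\leq D+8\text{ for some integer }M,
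\label{hit}
\end{equation}
and that such an $M$ is positive.

We prove part 2 first. Let $t$ be an SPE outcome after a push at $s_{0}$. The
robber can go to $1$, so $t\geq b$, with equality if he does. If he goes to
$\ast$, then $C_{1}$ could concede there, and so $\kappa_{1}(t)\leq D+8$. Since
$t>8$, the capture must be by $C_{1}$. By Lemma \ref{round}, such a capture
happens only after a state regular at $\ell$ is reached. Hence in all cases
$t=b+6m\leq D+8$ for some $m\geq0$. If (\ref{hit}) fails, then $t<D+5$. Pushing
is therefore strictly better for $C_{1}$ than conceding, whichever SPE follows.

For part 1, take $M$ as in (\ref{hit}). At the nodes $0$ and $\ast$ the players
use two modes, starting in the short one.

\begin{enumerate}
\item In the \emph{short mode} $C_{1}$ concedes. If he pushes at $\ast$ instead,
the robber moves to $0$ and the mode remains short. If he pushes at $0$, the long
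mode begins.

\item In the \emph{long mode} $C_{1}$ always pushes. The robber goes $M$ times
around the cycle and then moves to $1$. If he begins an extra lap instead, the
mode becomes short.
\end{enumerate}

After a push $C_{2}$ stays in place. Neither his actual move nor the robber's
choice of vertex within a set $F_{v}$ affects the mode or the count of laps.
After a concession, a move of the robber to a dominated vertex, or his arrival at
$1$, the players follow any SPE.

No single deviation is profitable. In the short mode, a push costs $C_{1}$ either
$D+8$ (at $\ast$) or $b+6M\geq D+5$ (at $0$). In the long mode, whenever $C_{1}$
has the turn, his own capture is at most $b+6M-3\leq D+5$ turns away, so he gains
nothing by conceding. The robber shortens the game if he leaves the cycle early,
and an extra lap gives him the time $8$ instead of $b$. Finally, after a push the
move of $C_{2}$ does not affect the outcome.
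\end{proof}

\begin{corollary}
Fix $\varepsilon\in(0,\frac12)$. As $\gamma\rightarrow1$, the least SPE capture
time on $G_{\ell}$ from $s_{0}$ switches infinitely often between $5$ and at
least $3\ell+4$, and the set of deterministic SPE payoffs has no Hausdorff limit.
\end{corollary}

\begin{proof}
By (\ref{D}), $D$ tends continuously to infinity. The best SPE payoff of $C_{2}$
is $(1-\varepsilon)\gamma^{5}$ in the first case of Theorem \ref{osc}, and at
most $\varepsilon$ in the second.
\end{proof}

\section{$N$-Player SCAR\label{many}}

From now on $N\geq3$ is arbitrary, congruences are modulo $N$, and $\Lambda$ is
the set of positive integers not divisible by $N$.

\subsection{Necessary Conditions}

\begin{definition}
A set $X\subseteq[0,\infty)$ is an \emph{$N$-pattern} if:
\begin{enumerate}
\item $[0,1]\subseteq X$;
\item $X$ is closed and its positive boundary points belong to $\Lambda$;
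\item for some integer $p\geq1$ and all large $D$, we have $D\in X$ iff
$D+p\in X$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{necessary}
If $\val(s_{0})<\infty$, then $X_{N}(G|s_{0})$ is an $N$-pattern.
\end{theorem}

\begin{proof}
Write $X=X_{N}(G|s_{0})$.

\emph{Condition 1.} This is the argument of \cite[Theorem 4.8]{scar}. Assign to
each state the outcome of optimal CR play. The robber cannot improve on it. Any
alternative move of a cop gives either the same time, and hence the same
capturer, or a time larger by at least one. So for $D\leq1$ the family is
self-supporting.

\emph{Condition 2.} A cop's comparison of two outcomes from the same state
depends on $D$ only if both are finite and exactly one is his own capture. He
then compares $D$ with the difference of the two times, which is not a multiple
of $N$. Thus all preferences are constant on each component of
$[0,\infty)\setminus\Lambda$, and weak preferences persist at its endpoints. An
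SPE for one point of a component is therefore an SPE on its closure.

\emph{Condition 3.} Let $S_{f}$ be the set of states of finite value. At all
other states the only SPE outcome is $\infty$. Following \cite{abreu}, consider a
system of finite plays in $S_{f}$, each ending in capture. It contains one play
from $s_{0}$ of length $\val(s_{0})$, and one play $\pi_{s,n}$ from $s$ for every
$s\in S_{f}$ and player $n$. Call the system \emph{stable} if, at every position
of each play, the mover $n$ likes the remainder at least as much as any move to a
state $s'\in S_{f}$ followed by $\pi_{s',n}$.

A stable system exists iff $D\in X$. Indeed, if $D\in X$, take a time-optimal SPE
play, and let $\pi_{s,n}$ be an SPE play from $s$ which is worst for $n$. It
exists because $O(s)$ is finite. Conversely, the outcomes of the suffixes of a
stable system, together with $\infty$ outside $S_{f}$, form a self-supporting
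family.

Cut each play at the first and the last visit to every state. The resulting
sequence of cut states is its \emph{type}, and there are finitely many types.
Given the type, each piece is an arbitrary walk of positive length with
prescribed ends. Its inner states must be among those first visited no later than
its start and last visited no earlier than its end. The pieces can be chosen
independently. The possible lengths of a piece form a regular language over one
letter, hence an ultimately periodic set.

At a cop's state, stability is an upper bound on the remaining time, so it needs
checking only at the first visit. At a robber's state it is a lower bound, and
needs checking only at the last visit. For fixed types, stability is thus a
finite system of linear inequalities in $D$ and the lengths of the pieces.

It follows that the set of integers $d\geq0$ with $d/2\in X$ is definable in
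Presburger arithmetic. Every such set is ultimately periodic \cite{gs}. Finally,
$\Lambda$ has period $N$, and every component of $[0,\infty)\setminus\Lambda$
contains a half-integer. So condition 2 extends the periodicity to all large real
$D$.
\end{proof}

\subsection{Simulating Arenas by SCAR}

An \emph{arena} $A$ is a capture game with the following properties. Every arc
has duration $N$, and there is no directed cycle with one or two arcs. Every sink
has a label $j\in\{1,\dots,N-1\}$, and its outcome is capture by $C_{j}$ at time
$j$. Every node has finite value and is reachable from a \emph{root}, which is
not a sink. Finite outcomes are again integers, with the costs (\ref{cost}). We
write $O(A)$ and $\val(A)$ for the outcome set and the value at the root.

\begin{lemma}\label{sim}
For every arena $A$ there are a graph $G$ and a state $s_{0}$, computable in
polynomial time for fixed $N$, such that $\val(s_{0})=\val(A)+2N$ and, for every
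$D\geq0$, $O(s_{0})=O(A)+2N$.
\end{lemma}

\begin{proof}
First turn each sink with label $j$ into a node of $C_{j}$, whose only successor
is a new sink with label $j$. This adds $N$ to all outcomes. The graph $G$
contains the nodes of the resulting arena, with its arcs as undirected edges. It
also contains the following \emph{posts}.

\begin{enumerate}
\item If $C_{j}$ owns $u$, he has one post at $u$ for each successor $v$. It is
adjacent to $u$ and to all arena neighbors of $u$ except $v$.
\item If $R$ owns $u$, then $C_{1}$ has one post at $u$, adjacent to $u$ and to
its predecessors.
\item At each non-sink, every remaining cop has one post, adjacent to no node.
\item At a sink $u$ with label $j$, the cop $C_{j}$ has one post, adjacent to $u$
and to its predecessor.
\end{enumerate}

The posts of $C_{j}$ and one extra start vertex form a clique $K_{j}$. For every
non-sink $u$ and every $j$, we add a separate hypercube of dimension $2N-1$. One
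of its vertices, the \emph{hatch} $h_{u,j}$, is joined to $u$ and to the posts of
$C_{j}$ at $u$. There are no other edges. In $s_{0}$ the cops are on their start
vertices, the robber is on the root, and $C_{1}$ has the turn.

Suppose that the robber is on a non-sink $u$. A cop's move is \emph{regular} if
it goes to one of his posts at $u$. The robber's move is \emph{regular} if it
goes to an undominated successor of $u$. In a round of regular moves, the owner
of $u$ chooses a successor and nobody else has a choice. Consider a round
preceded only by regular moves. At its start, each $C_{i}$ is on a vertex of
$K_{i}$ which is neither adjacent to $u$ nor a post at $u$.

\emph{An irregular move of $C_{j}$ lets the robber escape.} The only vertices of
$N[h_{u,j}]$ that any cop can reach in this round are the posts of $C_{j}$ at
$u$, and only $C_{j}$ can reach them. So the robber can safely move to $h_{u,j}$.
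At each later turn he has $2N-1$ neighbors in the cube, and each of the $N-1$
cops dominates at most two of them. He can therefore always move to an
undominated vertex, as in \cite{af}.

\emph{An irregular move of the robber loses at once.} If all cops have moved
regularly, they dominate all posts, all hatches of $u$, the node $u$, and all its
arena neighbors except the permitted successors. After an irregular move the
robber is captured before his next turn. After a regular move he cannot be.

\emph{At a sink $u$ with label $j$, the value and the only SPE outcome are
$N+j$.} The predecessor of $u$ belongs to $C_{j}$. So $C_{j}$ is at distance two
from $u$, and the other cops are at distance three. By staying in place the
robber survives until turn $N+j$. By moving to his post at $u$, which dominates
$N[u]$, the cop $C_{j}$ ensures capture by that turn. His cost is then $N+j$, the
least possible.

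Thus optimal CR play is regular, and all states reached by regular moves have
finite value. By Lemma \ref{basic} their SPE outcomes are finite. Remark
\ref{prune} now allows us to stop at the sinks and delete the irregular moves.
What remains is the arena, with a further delay of $N$.
\end{proof}

\subsection{Tests}

A \emph{gadget} is an arena together with an \emph{offset}, a multiple of $N$
which is subtracted from all outcomes and from the value. Offsets do not affect
preferences. For an integer $t\not\equiv0$, let $\cst{t}$ be a gadget with one
arc and the single outcome $t$. We read the indices of cops modulo $N$, and give
unspecified nodes with one successor to the robber.

From gadgets $A$ and $B$ we form $C_{j}(A,B)$ by taking a new root, owned by
$C_{j}$, with paths to the roots of disjoint copies of $A$ and $B$. The new
offset exceeds the larger of the old ones by $N$. The lengths of the paths are
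chosen so that the outcomes of $A$ and $B$ keep their numerical values. The
gadget $R(A,B)$ is defined likewise, with the root owned by the robber. Their
values are, respectively, the minimum and the maximum of $\val(A)$ and $\val(B)$.
With $U=O(A)\cup O(B)$, Lemma \ref{basic} gives
\begin{align}
O(C_{j}(A,B))&=\Bigl\{t\in U:\kappa_{j}(t)\leq
\min\bigl(\max_{O(A)}\kappa_{j},\max_{O(B)}\kappa_{j}\bigr)\Bigr\},\label{rc}\\
O(R(A,B))&=\bigl\{t\in U:t\geq\max(\min O(A),\min O(B))\bigr\}.\label{rr}
\end{align}

A \emph{test} is a gadget $A$ of value 1, and its \emph{set} is
$X(A)=\{D\geq0:1\in O(A)\}$. All SPE outcomes of a test are at least 1. Hence,
for tests $A$ and $B$,
\begin{equation}
X(C_{1}(A,B))=X(A)\cup X(B),\qquad X(R(A,B))=X(A)\cap X(B).\label{lattice}
\end{equation}

\begin{lemma}\label{thresholds}
For every $t\in\Lambda$ there are acyclic tests with sets $[0,t]$ and
$[0,1]\cup[t,\infty)$.
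\end{lemma}

\begin{proof}
When $i\not\equiv0$ and $i+t\not\equiv0$, put
$\Sw(i)=C_{i+t}(\cst{i},\cst{i+t})$. Its value is $i$. Its outcome set is $\{i\}$
for $D<t$, $\{i,i+t\}$ for $D=t$, and $\{i+t\}$ for $D>t$.

\emph{The set $[0,t]$.} If $t\not\equiv-1$, use $\Sw(1)$. If $t\equiv-1$, then
$t\geq N-1$, and we put $B=C_{N-1}(\Sw(-1),\cst{N-1})$. For $D\leq t$ we have
$-1\in O(B)$. For $D>t$ we have $\kappa_{N-1}(t-1)=t-1+D>N-1$, so
$O(B)=\{N-1\}$. Hence $R(\cst{1},B)$ is the required test.

\emph{The set $[0,1]\cup[t,\infty)$.} For $t=1$ use $\cst{1}$. For $t\geq2$ put
\[
B=\begin{cases}\Sw(2)&\text{if }t\not\equiv-2,\\
C_{1}(\Sw(1),\cst{t+3})&\text{if }t\equiv-2.\end{cases}
\]
If $D<t$, then $O(B)\subseteq\{1,2\}$. If $D\geq t$, then $O(B)$ contains some
$u>2$ with $u\not\equiv2$. In the first case $u=t+2$. In the second case $u=t+3$,
because $\kappa_{1}(t+3)=t+3\leq t+1+D=\kappa_{1}(t+1)$.

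Let $B'=R(\cst{2},B)$. Then $O(B')=\{2\}$ for $D<t$, and $u\in O(B')$ for
$D\geq t$. The gadget $C_{2}(\cst{1},B')$ has value 1. By (\ref{rc}), it has the
outcome 1 iff $1+D\leq\max_{O(B')}\kappa_{2}$, that is, iff $D\leq1$ or
$D\geq t$.
\end{proof}

The next test contains a cycle with two exits, in the style of the stopping games
of Solan and Vieille \cite{sv}.

\begin{lemma}\label{window}
Let $p\geq3N$ be a multiple of $N$, and let $a\in\Lambda$ with $a>p$. There is a
test $A$ with
\[
X(A)\cap[a,\infty)=\bigcup_{m\geq0}[a+pm,\ a+pm+N].
\]
\end{lemma}

\begin{proof}
Choose $i\in\{1,-1\}$ with $i+a\not\equiv0$, and put $j\equiv i+a$ and $e=i+N$.
The gadget $Y$ contains a directed cycle with $p/N$ arcs. Its root $y$ lies on
the cycle and belongs to $C_{j}$. The next node $z$ belongs to the robber. An arc
leads from $y$ to one sink, and a path leads from $z$ to another. We choose the
labels, the length of the path and the offset so that, after $m$ full laps,
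\[
\text{leaving at }y\text{ gives }e+pm,\qquad
\text{leaving at }z\text{ gives }e+a+pm.
\]
Only the latter outcomes are captures by $C_{j}$. We have $\val(Y)=e$.

Let $D\geq a$, and let $M$ be the largest integer with $a+pM\leq D$. We claim
that
\begin{equation}
O(Y)=\{e\}\cup\{e+a+pm:0\leq m\leq M\}.\label{loop}
\end{equation}
Every other outcome costs $C_{j}$ more than $e+D$, which he can secure by leaving
at once.

For the converse, assign the set in (\ref{loop}) to $y$. To $z$ assign
$\{e+a+pm:0\leq m\leq M+1\}$, with time counted from the preceding visit to $y$.
Nodes with one successor inherit its set. This family is self-supporting:

\begin{enumerate}
\item At $y$, the outcome $e$ is supported by the alternative
$e+a+p(M+1)>e+D$. The other assigned outcomes cost $C_{j}$ at most $e+D$.
\item At $z$, the outcome $e+a$ is supported by the alternative $e+p<e+a$. The
other assigned outcomes are later than $e+a$.
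\end{enumerate}

\noindent This proves (\ref{loop}).

Choose $g\equiv j$ with $e<g<e+N$, and let $F=R(\cst{g},Y)$. By (\ref{rr}), the
set $O(F)$ is obtained from (\ref{loop}) by replacing $e$ with $g$. All its
members are captures by $C_{j}$, and the latest is $e+a+pM$.

Now let $B=C_{j}(\cst{i},F)$, which has value $i$. By (\ref{rc}), we have
$i\in O(B)$ iff $i+D\leq e+a+pM$, that is, iff $D\leq a+pM+N$. All other members
of $O(B)$ are at least $g>1$. Hence $A=R(\cst{1},B)$ is as required.
\end{proof}

\subsection{The Characterization}

\begin{theorem}\label{main}
Let $N\geq3$ and $X\subseteq[0,\infty)$. There exist a graph $G$ and a state
$s_{0}$ with $\val(s_{0})<\infty$ and $X_{N}(G|s_{0})=X$ iff $X$ is an
$N$-pattern.
\end{theorem}

\begin{proof}
Necessity is Theorem \ref{necessary}. Let $X$ be an $N$-pattern. By Lemma
\ref{sim}, it suffices to find a test with set $X$. Choose a period $p\geq3N$
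divisible by $N$, and choose $t\in\Lambda$ with $t>p+N$ such that $X$ is periodic
on $[t,\infty)$.

The set $X\cap[1,t]$ is a finite union of intervals $[a,b]$ with $a\leq b$ in
$\Lambda$. For each of them,
\[
[0,1]\cup[a,b]=\bigl([0,1]\cup[a,\infty)\bigr)\cap[0,b].
\]
So Lemma \ref{thresholds} and (\ref{lattice}) give an acyclic test with set
$X\cap[0,t]$.

Consecutive members of $\Lambda$ differ by at most two. Hence $X\cap[t,\infty)$
is a finite union of sets $J=\bigcup_{m\geq0}[a+pm,b+pm]$, where $a,b\in\Lambda$
and $t\leq a\leq b\leq a+2$. For each $J$ we intersect three tests: those of
Lemma \ref{window} for $(a,p)$ and $(b-N,p)$, and the test for
$[0,1]\cup[a,\infty)$. We have $[a,a+N]\cap[b-N,b]=[a,b]$, and windows with
different $m$ are disjoint because $p\geq3N$. So the resulting set agrees with
$J$ on $(1,\infty)$. The union of all these tests has set $X$.
\end{proof}

\begin{corollary}\label{hard}
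For each fixed $N\geq3$ it is NP-hard to decide, given $G$ and $s_{0}$ with
$\val(s_{0})<\infty$, whether $X_{N}(G|s_{0})\neq[0,1]$.
\end{corollary}

\begin{proof}
We reduce from 3-SAT, encoding assignments by residues as in \cite{sm}. Let the
variables be $x_{1},\dots,x_{n}$, and let $q_{1}<\dots<q_{n}$ be the first $n$
primes. An integer $z$ \emph{satisfies} $x_{l}$ if $z\bmod q_{l}=1$, and it
satisfies $\neg x_{l}$ if $z\bmod q_{l}=0$. Represent $z$ by the interval
$I_{z}=[3Nz+1,3Nz+1+N]$. These intervals are disjoint. Put $t=3N(q_{n}+1)+1$.

For a literal with residue $\beta\in\{0,1\}$ modulo $q_{l}$, apply Lemma
\ref{window} with $p=3Nq_{l}$ and $a=3N(q_{l}+\beta)+1$. On $[t,\infty)$, the set
of this test is the union of the $I_{z}$ for which $z$ satisfies the literal.
Take unions within clauses, intersect over the clauses, and intersect with
$[0,1]\cup[t,\infty)$. By the Chinese remainder theorem, the result contains some
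$D>1$ iff the formula is satisfiable. All gadgets and offsets have polynomial
size, so Lemma \ref{sim} completes the reduction.
\end{proof}

\subsection{Cop-Win Graphs}

The hypercubes in Lemma \ref{sim} make the cop number at least $N$. For bounded
$D$, however, a long chase deters a cop just as well as an escape does.

\begin{theorem}\label{copwin}
Let $N\geq3$.
\begin{enumerate}
\item For every $N$-pattern $X$ and every $D_{0}<\infty$, there are a cop-win
graph $G$ and a state $s_{0}$ with
$X_{N}(G|s_{0})\cap[0,D_{0}]=X\cap[0,D_{0}]$.
\item If $G$ is cop-win, then $X_{N}(G|s_{0})$ contains either all large $D$ or
no large $D$.
\end{enumerate}
\end{theorem}

\begin{proof}
For part 1, the proof of Theorem \ref{main}, with $t\geq D_{0}$, gives an acyclic
test with set $X\cap[0,t]$. Let $G'$ be its graph from Lemma \ref{sim}. Regular
play on $G'$, including the final capture, lasts at most $d$ rounds for some $d$.

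Take copies of $G'$, called layers, indexed by $-L,\dots,L$. Join distinct
vertices $(x,h)$ and $(x',h')$ when $x'\in N[x]$ and $|h-h'|\leq1$. Add an apex
adjacent to all of layer $L$, and call the result $G$. Once the layers below
$h<L$ are removed, $N[(x,h)]\subseteq N[(x,h+1)]$. The apex dominates the last
layer. So $G$ can be reduced to one vertex by deleting dominated vertices, and it
is cop-win by \cite{nw,quilliot}.

Start the game in layer 0. Call a robber's move regular if its projection to $G'$
is regular. Call a cop's move regular if its projection is regular and it ends in
the robber's layer. During regular play a cop can always reach that layer. The
statements about sinks and irregular robber moves in the proof of Lemma \ref{sim}
hold as before.

Suppose that $C_{j}$ moves irregularly while the robber is above $u$. If the
projection of the move is irregular, the robber enters the cube of $h_{u,j}$ and
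evades the projections of all cops. Otherwise $C_{j}$ is in a different layer.
The robber then enters the same cube and evades the projections of the other
cops, while moving one layer away from $C_{j}$ at every turn. In both cases he
survives until some player reaches layer $\pm L$, which takes at least $L-d-2$
rounds.

For $D\leq D_{0}$, Lemma \ref{basic} bounds each cop's equilibrium cost after a
regular move by $(D_{0}+1)Nd+D_{0}$. So for large $L$ irregular moves are not
optimal in CR, and Remark \ref{prune} lets us delete them. What remains is the
arena, except that the robber also chooses a layer. This choice leads to
isomorphic continuations, so by backward induction it does not change the outcome
sets.

For part 2, each cop alone can force capture within $B$ turns from any state,
where $B$ depends only on $G$ and $N$. In an SPE with capture time $T$, a
non-capturing cop therefore has $T+D\leq B+D$. So all SPE outcomes have time at
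most $B$. For $D>B+1$, preferences among outcomes of time at most $B+1$ do not
depend on $D$. Hence the family $O$ for one such $D$ is self-supporting for every
other.
\end{proof}

By part 2, the cop number in Theorem \ref{osc} is the least possible. Part 1,
with $X=[0,1]$, gives the exact range in which time-optimality can be guaranteed.

\begin{corollary}\label{range}
Let $N\geq3$ and $\varepsilon>0$. A time-optimal SPE exists for every $G$ with
$c(G)\leq N-1$ and every non-capture $s_{0}$ iff $D\leq1$, that is, iff
\[
\gamma\leq\frac{\varepsilon}{(N-2)(1-\varepsilon)}.
\]
\end{corollary}

\begin{remark}\normalfont
In the arXiv version of \cite{scar}, Theorem 5.5 is stated with the range
$\gamma<\varepsilon/(1-\varepsilon)$ for every $N$. A positional CR-optimal
profile which is a Nash equilibrium from every state is a time-optimal SPE. So
Corollary \ref{range} shows that for $N\geq4$ this range must be reduced by the
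factor $N-2$.
\end{remark}

\section{Conclusion\label{concl}}

For $D\leq1$, selfish cops can always match the cooperative capture time. Beyond
that point, the existence of a time-optimal deterministic SPE on general graphs
is restricted only by closedness, the arithmetic of turns, and ultimate
periodicity. In particular, raising the capturer's share can destroy fast capture
and then restore it, infinitely often on the same graph. The following questions
remain open.

\begin{enumerate}
\item \emph{Small cop number.} Is every $N$-pattern realized, on all of
$[0,\infty)$, by a graph with $c(G)\leq N-1$? Under this hypothesis we have
obtained all patterns on bounded ranges and, for $N=3$, one nonconstant periodic
tail.

\item \emph{Randomization.} Our results concern deterministic strategies. With
randomized ones the parameters no longer reduce to $D$, and we do not know
whether the oscillation survives.

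\item \emph{Given parameters.} Corollary \ref{hard} concerns the existence of a
suitable $D$. What is the complexity of deciding whether a given $D$, written in
binary, belongs to $X_{3}(G|s_{0})$?
\end{enumerate}

\end{document}
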